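# Too Much of a Good Thing: Tree Reconstruction against Monotone Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the root label of a broadcast tree when an adversary may cut edges whose endpoints disagree. For mean degree $k$ and edge correlation $\theta$, earlier work placed the critical value of $k\theta^2$ between $1$ and $(1+o(1))\ln k$. We prove that it equals $\ln(k/2\pi)+2+o(1)$ and that recursive majority attains it. The threshold is the same when the adversary may also rewrite subtrees. For that adversary we give an exactly minimax estimator at every degree and depth.

## 1. Introduction

Broadcast trees are a basic latent variable model, used in phylogenetics and as the local description of sparse community detection. A label travels down from the root and is flipped at random along edges, and the learner must infer it from the leaves. With mean degree $k$ and correlation $\theta$ across an edge, inference from distant leaves is possible exactly when $k\theta^2>1$ (Kesten & Stigum, 1966; Evans et al., 2000). Estimators that reach this bound may, however, depend delicately on the law of the noise.

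Semirandom models (Blum & Spencer, 1995; Feige & Kilian, 2001) test for such dependence by letting a *monotone adversary* make changes that appear to help. Moitra et al. (2016) introduced two such adversaries for trees. The *cutting* adversary may delete any child that disagrees with its parent. The *strong* adversary may also replace that child's subtree. They proved that for every $k>1$, cutting prevents reconstruction for some $\theta$ with $k\theta^2>1$. They also proved that recursive majority withstands the strong adversary when $k\theta^2>(1+o(1))\ln k$, and they raised the problem of finding the optimal monotone adversary.

These results leave even the order of the threshold open. Their impossibility proof acts on vertices of degree two, which are exponentially rare for large $k$. The logarithm could be a defect of recursive majority, which is already suboptimal without an adversary (Mossel, 1998). Indeed, in the semirandom block model a constant value of $k\theta^2$ suffices (Moitra et al., 2016, Theorem 1.3).

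In this paper we settle the question for trees of large degree. For both adversaries the threshold is

$$k\theta^2=\ln\frac{k}{2\pi}+2+o(1).$$

Recursive majority is therefore optimal up to a vanishing additive term, and the semirandom thresholds of the tree and the block model differ by an unbounded factor. The main work is the construction of the cutting adversary. It has to coordinate its actions across subtrees: we show that uncoordinated cuts reach only $(1/4+o(1))\ln k$.

A logarithm also appears in the sufficient condition of Hopkins & Li (2024), whose adversary flips labels at randomly chosen leaves. The cutting adversary, in contrast, never shows the learner a false label.

Section 2 defines the models and states the main theorem. Section 3 treats the strong adversary and solves its game exactly. Section 4 finds the threshold for uncoordinated cuts. Section 5 constructs the coordinated adversary, and Section 6 concludes.

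## 2. Preliminaries

The root of a broadcast tree of height $h$ has a uniform label $\sigma\in\{+1,-1\}$. Each vertex at depth less than $h$ has $\mathrm{Poi}(k)$ children. Each child independently *disagrees* with its parent with probability $\varepsilon\in(0,1/2)$, and otherwise *agrees*. Put

$$\theta=1-2\varepsilon,\quad \alpha=\frac{k(1+\theta)}2,\quad \beta=\frac{k(1-\theta)}2,\quad S=k\theta^2,\quad S^*=\ln\frac k{2\pi}+2 .$$

The numbers of agreeing and disagreeing children are independent, with laws $\mathrm{Poi}(\alpha)$ and $\mathrm{Poi}(\beta)$. Only vertices at depth $h$ are called leaves. A bar over a law means that all labels are flipped.

An adversary sees the whole labelled tree and may randomize. A **cutting adversary** deletes any set of disagreeing children, together with their subtrees. A **strong adversary** may either delete such a subtree or replace it by an arbitrary one. The learner receives the *observation*: the resulting unordered rooted tree and its leaf labels.

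Cuts can create ambiguity. Consider a $+$ root with three $+$ leaves and five $-$ leaves, and a $-$ root with four $+$ leaves and two $-$ leaves. Both can be cut to show three $+$ leaves and two $-$ leaves.

For a given adversary, let $Q_+$ and $Q_-$ be the laws of the observation given the root label. Every estimator, even one that knows the adversary, errs with probability at least $(1-\mathrm{TV}(Q_+,Q_-))/2$.

In *recursive majority*, each leaf votes its label and each other vertex votes with the majority of its children. Ties are broken arbitrarily.

**Theorem 1.** *For every $\delta\in(0,1]$ and all sufficiently large $k$, the following hold.*

*(a) If $S\ge S^*+\delta$, recursive majority errs with probability at most $(k\ln k)^{-1/2}$, at every height and against every strong adversary.*

*(b) If $S\le S^*-\delta$, there are cutting adversaries with $\mathrm{TV}(Q_+,Q_-)\to0$ as $h\to\infty$.*

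Throughout, $o(1)$ refers to $k\to\infty$ with $\delta$ fixed, uniformly in the other parameters. We use the standard bounds

$$\Pr(\mathrm{Poi}(\lambda)\le\lambda-x)\le e^{-x^2/(2\lambda)},\qquad \Pr(\mathrm{Poi}(\lambda)\ge\lambda+x)\le e^{-x^2/(2(\lambda+x))}.\tag{1}$$

Both parts of Theorem 1 rely on the next estimate, proved in Appendix A.

**Lemma 1.** *Let $\frac15\ln k\le S\le2\ln k$ and $0\le z\le\theta/2$. Let $(a,m)$ have law $p=\mathrm{Poi}(\nu e^J)\otimes\mathrm{Poi}(\nu e^{-J})$, where $\nu=(1+O(\theta))k/2$ and $J=\theta-z+O(\theta^2)$. With $y=k\theta z$, define*

$$F(z)=\frac{e^{(S^*-S)/2}}{k\theta}\cdot\frac{e^{\,y-1-y^2/(2S)}}{1-y/S},\qquad \psi(a,m)=e^{2J\left(m-\max\{a,\,m,\,\nu(1-J/4)\}\right)} .$$

*Then, for large $k$:*

1. *$\Pr(a\le m)=(1+o(1))F(z)$.*
2. *$\mathbb E\,\psi(a,m)\ge(2-o(1))F(z)$.*
3. *$\mathbb E\,\psi(j,m)\le e^{-S/50}$ for every fixed $j$.*
4. *$p(a,m)\psi(a,m)$ is symmetric in $a$ and $m$.*

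Note that $0<\psi\le1$ and that $\psi$ is nonincreasing in $a$.

## 3. Strong Adversary Model

### 3.1. Recursive Majority

We first sharpen the guarantee of Moitra et al. (2016) to include the constant term.

*Proof of Theorem 1(a).* Call every leaf *safe*. Call another vertex safe if more than half of its original children are both safe and agreeing. By induction, a safe root votes correctly whatever the adversary does, since each of its remaining children casts at most one vote. The probability $x_t$ that the root of a tree of height $t$ is unsafe satisfies

$$x_0=0,\qquad x_{t+1}=\Pr\big(\mathrm{Poi}(\alpha(1-x_t))\le\mathrm{Poi}(\beta+\alpha x_t)\big),$$

where the two Poisson variables are independent. The right side increases with $x_t$ and decreases with $\theta$, so we may assume $S=S^*+\delta$.

Take $z=1/(k\theta)$, so that $y=1$. At $x_t=z$ the two means sum to $k$, and $\tanh J=\theta-z-\theta z$. By Lemma 1 the right side is $(1+o(1))e^{-\delta/2}z\le z$. Hence $x_t\le z\le(k\ln k)^{-1/2}$ for all $t$. $\square$

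### 3.2. The Exact Minimax Estimator

In this subsection the offspring law is arbitrary, and nothing is asymptotic. Write $[x]_c$ for $x$ clipped to $[-c,c]$. Define a statistic $\Lambda_t$ of the original labelled tree of height $t$, and a number $c_t$, by $\Lambda_0=+\infty$ and

$$c_t=\min\Big\{c\ge0:\ \mathbb E\,(e^{-c}-e^{-\Lambda_t})_+\le\frac{\varepsilon}{1-\varepsilon}\Big\},$$

$$\Lambda_{t+1}=\sum_{\text{agreeing children }v}[\Lambda_t(v)]_{c_t}-c_t\cdot\#\{\text{disagreeing children}\}.$$

> **Algorithm 1: Clipped message passing**
>
> 1. At each leaf set $L_0=\pm\infty$, according to its label.
> 2. For $t=0,\dots,h-1$, at each vertex of depth $h-t-1$ set $L_{t+1}=\sum_v[L_t(v)]_{c_t}$, summing over its observed children.
> 3. Return the sign of $L_h$ at the root, tossing a fair coin if it is zero.

**Theorem 2.** *For every offspring law, $\varepsilon$ and $h$, Algorithm 1 minimizes the worst-case error against strong adversaries. The minimax error is $\Pr(\Lambda_h<0)+\frac12\Pr(\Lambda_h=0)$.*

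The intuition is that each child is an $\varepsilon$-contaminated sample. We can therefore apply the least favorable pair of Huber (1965) at every level, starting from the leaves.

*Proof.* Induction gives $\sigma L_t\ge\Lambda_t$ for every tree and every action of the adversary. So the algorithm's error is at most the stated value.

For the converse, we construct an adversary, symmetric under flipping labels, for which $\sigma L_t=\Lambda_t$ and $L_t$ is the log-likelihood ratio of the observation. Algorithm 1 is then Bayes optimal against this adversary, with exactly the stated error.

Both properties hold at $t=0$. Suppose they hold at height $t$, with observation laws $Q$ and $\bar Q$. By symmetry,

$$Z_t(c):=\sum_o\max\{Q(o),e^{-c}\bar Q(o)\}=1+\mathbb E\,(e^{-c}-e^{-\Lambda_t})_+ .$$

Thus $Z_t(c_t)\le1/(1-\varepsilon)$, with equality if $c_t>0$. The law $B=\max\{Q,e^{-c_t}\bar Q\}/Z_t(c_t)$ satisfies

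$$B\ge(1-\varepsilon)Q,\qquad \ln(B/\bar B)=[L_t]_{c_t}.$$

Below a $+$ root, run the height-$t$ adversary independently on each agreeing child. Replace each disagreeing child by an independent draw from $(B-(1-\varepsilon)Q)/\varepsilon$. Act symmetrically below a $-$ root.

The children's observations are now i.i.d. from $B$, or from $\bar B$, so $L_{t+1}$ is the log-likelihood ratio. If $c_t>0$, the replacement law below a $+$ root is supported on $\{L_t<-c_t\}$. If $c_t=0$, all messages vanish. In both cases $\sigma L_{t+1}=\Lambda_{t+1}$. $\square$

On regular trees of odd degree, the algorithm is recursive majority whenever its error is below $1/2$. The following consequence is proved in Appendix B.

**Corollary 1.** *On the $d$-ary tree with $d$ odd, the minimax error against strong adversaries is $\min\{x_h,1/2\}$, where $x_0=0$ and*

$$x_{t+1}=\Pr\big(\mathrm{Bin}(d,(1-\varepsilon)(1-x_t))<d/2\big).$$

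## 4. Uncoordinated Cuts

We return to Poisson trees. A cutting adversary is *uncoordinated* if it is built by repeating the following step. On a tree of height $t+1$, it runs its height-$t$ rule independently on each child's subtree. It then decides independently whether to cut each disagreeing child, looking only at that child's subtree.

Suppose the height-$t$ rule has observation laws $Q_\pm$. After one such step, the observations of the retained children form a Poisson process. Its intensity $\mu_\pm$, given the root label, satisfies

$$\alpha Q_\pm\le\mu_\pm\le\alpha Q_\pm+\beta Q_\mp.\tag{2}$$

Conversely, thinning the disagreeing children achieves every pair of intensities satisfying (2), on top of any height-$t$ cutting adversary.

**Theorem 3.** *Fix $\delta\in(0,1/4)$ and let $k$ be large. If $S\le(\frac14-\delta)\ln k$, some uncoordinated adversary makes $\mathrm{TV}(Q_+,Q_-)\to0$. If $S\ge(\frac14+\delta)\ln k$, every uncoordinated adversary leaves $\mathrm{TV}(Q_+,Q_-)\ge1/2$ at every height.*

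The second assertion is proved in Appendix C. The first follows from a lemma that we need again in Section 5. Put $K=\alpha/(\alpha-\beta)$ and

$$\tau=\max_{s\in\{+,-\}}\sum_o\big(Q_s(o)-KQ_{-s}(o)\big)_+\ \le\ \mathrm{TV}(Q_+,Q_-).$$

**Lemma 2.** *Let $S\le2\ln k$ with $k$ large. If a cutting adversary has $\tau\le1/40$ at some height, then further uncoordinated steps make $\mathrm{TV}(Q_+,Q_-)\to0$.*

*Proof.* In (2) choose

$$\mu_\pm=\min\big\{\alpha\max(Q_+,Q_-),\ \alpha Q_\pm+\beta Q_\mp\big\}.$$

Where $Q_+\ge Q_-$, this gives

$$\mu_+=\alpha Q_+,\qquad \mu_-\ge\beta Q_+,\qquad \mu_+-\mu_-=k\theta\,(Q_+-KQ_-)_+ .$$

The other case is symmetric. Hence $\|\mu_+-\mu_-\|_1\le2k\theta\tau$, and $\mu_+/\mu_-\in[\beta/\alpha,\alpha/\beta]$ on the common support. For $\theta\le1/5$ we have $\alpha/\beta-1\le5\theta/2$. The $\chi^2$-divergence between the two Poisson processes is therefore

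$$\exp\Big(\sum_o\frac{(\mu_+-\mu_-)^2}{\mu_-}\Big)-1\le e^{5S\tau}-1,$$

and the same bound holds with the signs exchanged.

Apply $(x-K)_+\le(x-1)^2/(4(K-1))$ to the likelihood ratio. Since $1/(4(K-1))\le\theta$, the value of $\tau$ one level higher satisfies

$$\tau'\le\theta\,(e^{5S\tau}-1).$$

Starting from $\tau\le1/40$, one step gives $\tau'\le\theta k^{1/4}\le1/(5S)$. Each later step multiplies $\tau$ by at most $10S\theta\le1/2$, so $\tau\to0$. Finally, the total variation distance at the next height is at most $\|\mu_+-\mu_-\|_1\le2k\theta\tau$. $\square$

*Proof of the first assertion of Theorem 3.* Make no cuts at height one. Under a $+$ root, the log-likelihood ratio is $(a-m)\ln(\alpha/\beta)$, where $a\sim\mathrm{Poi}(\alpha)$ and $m\sim\mathrm{Poi}(\beta)$. Its mean is $(2+o(1))S\le(\frac12-2\delta+o(1))\ln k$, and its variance is $O(\ln k)$. Since $\ln K\ge(\frac12-o(1))\ln k$, Chebyshev's inequality gives $\tau=o(1)$. Now apply Lemma 2. $\square$

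## 5. Coordinated Cuts

This section proves Theorem 1(b). By Theorem 3 we may assume

$$\tfrac15\ln k\le S\le S^*-\delta .$$

By Lemma 2 it suffices to make the total variation distance small at one height.

### 5.1. Confusable Trees

We describe adversaries by couplings, as is common in lower bounds for robust inference (e.g., Bhagoji et al., 2019; Hopkins & Li, 2024).

**Definition 1.** *Two labelled trees of the same height are* confusable *if legal cuts can turn them into the same observation. For laws $P,P'$ on labelled trees, $D(P,P')$ is the least probability, over all couplings, that the two trees are not confusable.*

The minimum is attained because the couplings of two laws on a countable set form a compact set. The function $D$ is symmetric and jointly convex. It vanishes when $P=P'$, and it is unchanged when both laws are flipped. We use two further facts.

- **Pairing.** Two trees are confusable if, after some disagreeing children of each root are discarded, the remaining child subtrees can be arranged in confusable pairs.
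- **Realization.** Let $P_t$ be the law of the labelled tree of height $t$ with root $+$. Some cutting adversary has $\mathrm{TV}(Q_+,Q_-)\le D(P_t,\bar P_t)$. It samples a partner for the actual tree from an optimal coupling. If the pair is confusable, it cuts down to a fixed common observation of that pair.

**Definition 2.** *A $(\rho,\eta)$-split at height $t$ is a decomposition $P_t=(1-\rho)V+\rho W$ into probability laws such that*

$$D(W,\bar W)\le\eta\qquad\text{and}\qquad D(P_t,V)\le\eta .$$

The first condition says that a fraction $\rho$ of the trees can hide their root label. The second says that an ordinary tree can pass for one drawn from the remainder $V$. This is the substitute for rewriting: it lets a disagreeing child imitate an agreeing child of the opposite root.

Given a split, write $R_u=(1-u)V+uW$ for $0\le u\le\rho$. Each $R_u$ is a mixture of $V$ and $P_t=R_\rho$, so convexity gives

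$$D(R_u,R_{u'})\le\eta\qquad(0\le u,u'\le\rho).\tag{3}$$

Fix $0\le\kappa\le\rho$ and write

$$P_t=(1-\kappa)H+\kappa W,\qquad H=R_u,\qquad u=\frac{\rho-\kappa}{1-\kappa}.$$

For a law $q$ on pairs of nonnegative integers, define a law $\mathcal T(q)$ on trees of height $t+1$ as follows. Draw $(a,m)\sim q$ and, independently, $w\sim\mathrm{Poi}(\alpha\kappa)$. Attach to a $+$ root $a$ subtrees from $H$, $w$ subtrees from $W$ and $m$ subtrees from $\bar P_t$, all independent. The map $\mathcal T$ is linear, and Poisson splitting gives

$$P_{t+1}=\mathcal T(p),\qquad p=\mathrm{Poi}(\alpha(1-\kappa))\otimes\mathrm{Poi}(\beta).\tag{4}$$

If $q$ is symmetric in $a$ and $m$, then

$$D\big(\mathcal T(q),\overline{\mathcal T(q)}\big)\le\eta\,\big(\mathbb E_q(a+m)+k\big).\tag{5}$$

To see this, give the $+$ root the counts $(a,w,m)$ and the $-$ root the counts $(m,w,a)$. Their subtrees form $a$ pairs with laws $(H,P_t)$, $w$ pairs with laws $(W,\bar W)$ and $m$ pairs with laws $(\bar P_t,\bar H)$. Couple these pairs optimally and independently. Each fails with probability at most $\eta$, and a union bound gives (5).

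### 5.2. Growing the Hidden Fraction

We start from an extremely small hidden fraction.

**Lemma 3.** *For large $k$ there is a $\big((\beta/\alpha)^k,\,e^{-k/20}\big)$-split at height one.*

*Proof.* A tree of height one is described by its numbers $(a,m)$ of agreeing and disagreeing leaves. Under $W$, let $a$ and $m$ be independent $\mathrm{Poi}(\alpha)$ variables, with $m$ conditioned to be at most $k$. Since $k\theta\to\infty$,

$$\frac{W(a,m)}{P_1(a,m)}\le\frac{e^{-k\theta}(\alpha/\beta)^k}{\Pr(\mathrm{Poi}(\alpha)\le k)}\le(\alpha/\beta)^k .$$

So for $\rho=(\beta/\alpha)^k$, the remainder $V=(P_1-\rho W)/(1-\rho)$ is a probability law.

The count $a$ has the same law under $V$ and $P_1$. Cutting all disagreeing leaves therefore gives $D(P_1,V)=0$. Without cuts, the observations under $W$ and $\bar W$ differ in total variation by at most $2\Pr(\mathrm{Poi}(\alpha)>k)$. This is at most $e^{-k/20}$ by (1). $\square$

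The next lemma is the main step.

**Lemma 4.** *Let $k$ be large. Suppose there is a $(\rho,\eta)$-split at height $t$, with $0<\rho\le2\theta$ and $\eta\ge e^{-k/20}$. Then there is an $(e^{\delta/4}\rho,\,2k^2\eta)$-split at height $t+1$.*

We explain the idea before giving the proof. Setting aside the agreeing children that can hide makes near-ties more likely. Below the threshold, near-ties are frequent enough to supply a larger hidden fraction at the next height.

The difficulty is the second condition of a split. Near-ties have unusually few agreeing children, so the remaining trees have slightly too many, and agreeing children cannot be cut. We pair each surplus child with a hidden *disagreeing* child of the other tree. To keep both laws exact, we spread this correction over about $k/4$ children. Each is used at most once, and with small probability.

*Proof.* Put $\rho'=e^{\delta/4}\rho\le2\rho$ and $\kappa=\min\{e^{-\delta/8}\rho,\theta\}$. Then

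$$(1-e^{-\delta/8})\rho\le u\le\rho .$$

The law $p$ in (4) satisfies the hypotheses of Lemma 1 with $z=\kappa/2$, because $\nu=\sqrt{\alpha\beta(1-\kappa)}$ and $J=\frac12\ln(\alpha(1-\kappa)/\beta)$. Let $\Omega=\mathbb E_p\psi$.

**Step 1: there are enough near-ties.** We claim that

$$\Omega\ge\frac1{2k\theta}\qquad\text{and}\qquad\Omega\ge\rho'.\tag{6}$$

With $y=k\theta\kappa/2\in[0,S/2]$, Lemma 1 gives

$$\frac{k\theta\,\Omega}2\ge(1-o(1))\,e^{\delta/2}\,e^{\,y-1-y^2/(2S)} .$$

The last factor is at least $e^{3y/4-1}\ge1/e$, which proves the first claim.

That factor is also at least $(1-o(1))y$. For $y\le10$ this follows from $e^{y-1}\ge y$, and for $y\ge10$ from $e^{3y/4-1}\ge y$. Hence $\Omega\ge(1-o(1))e^{\delta/2}\kappa$, which proves the second claim when $\kappa=e^{-\delta/8}\rho$. If instead $\kappa=\theta$, then $y=S/2$ and

$$\Omega\ge\frac{\theta e^{3S/8}}{2S}\ge4\theta\ge\rho'.$$

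**Step 2: the new split.** Define

$$q=\frac{p\psi}{\Omega},\qquad p^\circ=\frac{p-\rho'q}{1-\rho'},\qquad W'=\mathcal T(q),\qquad V'=\mathcal T(p^\circ).$$

By (6), $p^\circ$ is a probability law. By linearity, $P_{t+1}=(1-\rho')V'+\rho'W'$.

The law $q$ is symmetric by Lemma 1, and $\mathbb E_q(a+m)\le k/\Omega\le k^2$. So (5) gives $D(W',\bar W')\le2k^2\eta$. It remains to bound $D(P_{t+1},V')$.

**Step 3: a chain that removes the surplus.** Let $f$ and $f^\circ$ be the laws of $a$ under $p$ and $p^\circ$. Then

$$f^\circ(j)-f(j)=f(j)\,\frac{\rho'-g(j)}{1-\rho'},\qquad g(j)=\frac{\rho'}{\Omega}\,\mathbb E\,\psi(j,m).$$

The function $g$ is nonincreasing and has mean $\rho'$ under $f$. By Lemma 1 and (6),

$$0\le g\le G:=4\rho k\theta\,e^{-S/50}\le8Se^{-S/50}=o(1).$$

Hence $|f^\circ-f|\le2Gf$, and in particular $f/2\le f^\circ\le2f$.

Put $\phi(j)=\sum_{l\ge j}(f^\circ(l)-f(l))$. The differences $f^\circ-f$ sum to zero and change sign at most once, from negative to positive. So $\phi\ge0$ and $\phi(0)=0$. For $j\ge1$,

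$$\phi(j)\le2G\min\Big\{\sum_{l<j}f(l),\sum_{l\ge j}f(l)\Big\}\le4G\sqrt k\,\min\{f(j-1),f(j)\}.\tag{7}$$

The last inequality is the Poisson estimate (9) in Appendix A.

Let $n=\lceil k/4\rceil$ and $f_i=(1-i/n)f^\circ+(i/n)f$, so that $f_i\ge f/2$. Define a Markov chain $C_0,\dots,C_n$ with $C_0\sim f^\circ$. At step $i$ it *jumps* from $j$ to $j-1$ with probability $r_i(j)$, and otherwise stays. Here

$$r_i(j)=\frac{\phi(j)}{nf_{i-1}(j)},\qquad\text{and we also put}\qquad\tilde r_i(j)=\frac{\phi(j+1)}{nf_i(j)}.$$

By (7), for large $k$ and all $i,j$,

$$r_i(j),\ \tilde r_i(j)\le\frac{32G}{\sqrt k}=128\rho\sqrt S\,e^{-S/50}\le u.\tag{8}$$

Since $f_{i-1}(j)+(\phi(j+1)-\phi(j))/n=f_i(j)$, we have $C_i\sim f_i$, and in particular $C_n\sim f$. By Bayes' rule and the Markov property, $\tilde r_i(C_i)$ is the conditional probability of a jump at step $i$ given $C_i,\dots,C_n$.

**Step 4: the two trees.** Given the chain, define subtrees $X_i$ and $U_i$ with the following laws. Here $r=r_i(C_{i-1})$ and $\tilde r=\tilde r_i(C_i)$.

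| Case | Law of $X_i$ | Law of $U_i$ |
|---|---|---|
| $i\le n$, jump at step $i$ | $W$ | $\bar W$ |
| $i\le n$, no jump at step $i$ | $(H-rW)/(1-r)$ | $(\bar P_t-\tilde r\bar W)/(1-\tilde r)$ |
| $i>n$ | $H$ | $\bar P_t$ |

Within each sequence, the subtrees are conditionally independent. By (8) all entries are probability laws. Moreover, each $X_i$ without a jump has law $R_{u'}$ for some $u'\in[0,u]$.

Given $C_0,\dots,C_{i-1}$ and $X_1,\dots,X_{i-1}$, step $i$ is a jump with probability $r$, so $X_i$ has law $H$. Thus the $X_i$ are i.i.d. from $H$ and independent of $C_0$. The same argument in reverse time shows that the $U_i$ are i.i.d. from $\bar P_t$ and independent of $C_n$.

Build two trees with $+$ roots. Both receive the same $\mathrm{Poi}(\alpha\kappa)$ subtrees from $W$, drawn independently of everything else. In addition:

- The first receives $X_1,\dots,X_{C_0}$, together with $m_1\sim p^\circ(\cdot\mid a=C_0)$ fresh subtrees from $\bar P_t$.
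- The second receives $C_n$ fresh subtrees $Y_1,\dots,Y_{C_n}$ from $H$, together with $U_1,\dots,U_{m_2}$ for an independent $m_2\sim\mathrm{Poi}(\beta)$.

The first tree has law $V'$ and the second has law $P_{t+1}$.

Suppose that $C_0\ge n$ and $m_2\ge n$. For each of the $C_0-C_n$ jump times $i$, pair $X_i$ with $U_i$. Pair the other $C_n$ subtrees among $X_1,\dots,X_{C_0}$ with the $Y_j$. Pair each shared subtree with its copy. Every unpaired child is disagreeing, and we cut it.

Conditionally on the chain and the counts, couple the pairs optimally and independently. This preserves the law of each tree. By Definition 2 and (3), each of the $C_0$ pairs containing some $X_i$ fails with probability at most $\eta$. Therefore

$$D(P_{t+1},V')\le\Pr(C_0<n)+\Pr(m_2<n)+\eta\,\mathbb EC_0 .$$

The laws $f$ and $\mathrm{Poi}(\beta)$ have means $(\frac12+o(1))k$, and $f^\circ\le2f$. By (1), the two probabilities sum to at most $3e^{-(1+o(1))k/16}\le e^{-k/20}\le\eta$. Also $\mathbb EC_0\le2k$. The total is at most $2k^2\eta$. $\square$

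*Proof of Theorem 1(b).* Start from Lemma 3, where $\rho=(\beta/\alpha)^k\ge e^{-3k\theta}$. Apply Lemma 4 until $\rho\ge2\theta$. The number of applications is at most

$$12k\theta/\delta+1=O\big(\sqrt{k\ln k}\big).$$

Each multiplies $\eta$ by $2k^2$, so at the end $\eta\le e^{-k/20+o(k)}$.

Now take $\kappa=1-\beta/\alpha\le2\theta\le\rho$. The law $p$ in (4) is then $\mathrm{Poi}(\beta)\otimes\mathrm{Poi}(\beta)$, which is symmetric. By (5),

$$D(P_{t+1},\bar P_{t+1})\le2k\eta\le1/40 .$$

So some cutting adversary has $\tau\le1/40$ at this height, and Lemma 2 completes the proof. $\square$

## 6. Conclusion

Monotone adversaries move the reconstruction threshold of the broadcast tree from $k\theta^2=1$ to $\ln(k/2\pi)+2+o(1)$. Above this value recursive majority is almost always correct. Below it, deleting disagreeing children is enough to defeat every estimator, and the last factor of four requires coordinated cuts.

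For the strong adversary our solution is exact at every degree. For the cutting adversary it is asymptotic, and we do not determine the threshold at a fixed small degree. Our adversaries use the orientation of the tree toward its root, so they do not give the corresponding threshold for the block model.

## Appendix A. Poisson Estimates

*Proof of Lemma 1.* Let $p_0=\mathrm{Poi}(\nu)^{\otimes2}$, $a_0=\nu(1-J/4)$ and $M=e^{-2\nu(\cosh J-1)}$. Then

$$p=Me^{J(a-m)}p_0,\qquad p\psi=Me^{J(a+m)-2J\max\{a,m,a_0\}}p_0 .$$

This proves item 4.

The local limit theorem gives, uniformly in $d$,

$$p_0(a-m=d)=(4\pi\nu)^{-1/2}\big(e^{-d^2/(4\nu)}+o(1)\big).$$

Since $J\to0$ and $\nu J^2\ge(\frac18-o(1))S\to\infty$, it follows that

$$\Pr(a\le m)=M\sum_{d\ge0}e^{-Jd}\,p_0(a-m=-d)=(1+o(1))\frac{M}{J\sqrt{4\pi\nu}} .$$

We have $2\nu(\cosh J-1)=k(\theta-z)^2/2+O(k\theta^3)$ and $k\theta^3\to0$. Hence

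$$\frac{M}{J\sqrt{4\pi\nu}}=(1+o(1))\frac{e^{-k(\theta-z)^2/2}}{(\theta-z)\sqrt{2\pi k}}=(1+o(1))F(z),$$

which proves item 1.

When $a\ge a_0$ we have $p\psi=Me^{-J|a-m|}p_0$. By the same calculation, the sum of the right side over all $(a,m)$ is $(2+o(1))F(z)$. Every atom of $\mathrm{Poi}(\nu)$ is $O(\nu^{-1/2})$, so the terms with $a<a_0$ contribute at most

$$M\,p_0(a<a_0)\cdot O\big(1/(J\sqrt\nu)\big).$$

Chebyshev's inequality gives $p_0(a<a_0)\le16/(\nu J^2)=o(1)$. This proves item 2.

Finally, $\psi(j,m)\le\min\{1,e^{2J(m-a_0)}\}\le e^{J(m-a_0)}$. Therefore

$$\mathbb E\,\psi(j,m)\le e^{\nu(1-e^{-J})-Ja_0}\le e^{-\nu J^2/4+\nu J^3/6}\le e^{-\nu J^2/5}\le e^{-S/50},$$

which is item 3. $\square$

We also used the following fact. If $f=\mathrm{Poi}(\lambda)$ and $j\ge1$, then

$$\min\Big\{\sum_{l<j}f(l),\sum_{l\ge j}f(l)\Big\}\le(2\sqrt\lambda+1)\min\{f(j-1),f(j)\}.\tag{9}$$

To prove it, consider the sequence $f(j-1),f(j-2),\dots$ if $j\le\lambda$, and the sequence $f(j),f(j+1),\dots$ otherwise. Since $f(l)/f(l-1)=\lambda/l$, the chosen sequence is nonincreasing and starts at $\min\{f(j-1),f(j)\}$. After its first $\lceil\sqrt\lambda\rceil$ terms, each term is at most $\sqrt\lambda/(\sqrt\lambda+1)$ times the previous one. Summing gives (9). For $\lambda=(\frac12+o(1))k$, the factor in (9) is at most $2\sqrt k$.

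## Appendix B. Proof of Corollary 1

The sequence $x_t$ is nondecreasing, because it iterates an increasing map from zero. We prove by induction, up to and including the first $t$ with $c_t=0$, that

$$|\Lambda_t|\ge c_t,\qquad \Pr(\Lambda_t<0)=x_t,\qquad Z_t(c)=(1-x_t)(1+e^{-c})\quad(0\le c\le c_t).$$

This holds at $t=0$. Suppose it holds at $t$ and $c_t>0$. Then

$$(1-\varepsilon)(1-x_t)(1+e^{-c_t})=1,$$

so $(1-\varepsilon)(1-x_t)>1/2$ and $x_{t+1}<1/2$. Each child contributes $+c_t$ to $\Lambda_{t+1}$ with probability $(1-\varepsilon)(1-x_t)$, and $-c_t$ otherwise. Hence $\Lambda_{t+1}$ is an odd multiple of $c_t$, and it is negative with probability $x_{t+1}$. By Theorem 2, the minimax error at height $t+1$ is $x_{t+1}$.

For $0\le c\le c_t$, the maximum defining $Z_{t+1}(c)$ equals $Q$ on $\{L_{t+1}>0\}$ and $e^{-c}\bar Q$ on $\{L_{t+1}<0\}$. So $Z_{t+1}(c)=(1-x_{t+1})(1+e^{-c})\le Z_t(c)$. This gives $c_{t+1}\le c_t$ and completes the induction.

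If $c_t=0$, then $(1-\varepsilon)(1-x_t)\le1/2$. For every $h>t$ we then have $x_h\ge1/2$ and $\Lambda_h=0$, so the minimax error is $1/2$. $\square$

## Appendix C. Second Assertion of Theorem 3

By Theorem 1(a) we may assume $S\le2\ln k$. Choose $\gamma\in(0,1/10)$ with $2(1-3\gamma)^2(\frac14+\delta)\ge\frac12+\delta$. We show that at every height there are disjoint sets $E_+,E_-$ of observations with

$$q_s:=Q_s(E_s)\ge1-\gamma,\qquad Q_{-s}(E_s)\le\gamma\theta\qquad(s=\pm).$$

This implies the assertion, and it holds at height zero.

Given such sets, let $N_s$ count the retained children whose observations lie in $E_s$. Given the root label $s$, the two counts are independent Poisson variables. By (2),

$$\mathbb EN_s\ge\alpha q_s,\qquad\mathbb EN_{-s}\le\beta q_{-s}+\gamma k\theta .$$

Define

$$E'_s=\{N_s\ge\alpha q_s-\gamma k\theta,\ \ N_{-s}\le\beta q_{-s}+2\gamma k\theta\}.$$

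These two sets are disjoint because $q_\pm>3\gamma$.

Under root $s$, each condition fails with probability at most $e^{-\gamma^2k^2\theta^2/(2\alpha)}=o(1)$. This follows from (1) and the monotonicity of Poisson laws in their mean.

Under root $-s$, each condition requires a deviation of at least $(1-3\gamma)k\theta$ from the corresponding bound on the mean. By (1) and independence, $E'_s$ then has probability at most

$$e^{-(1-3\gamma)^2k^2\theta^2/\alpha}\le k^{-(1/2+\delta)/(1+\theta)}\le\gamma\theta$$

for large $k$. This completes the induction. $\square$
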